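\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\so}{\mathbb{SO}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\spec}{\mathrm{sp}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\vbx}{\vec{\mathbf{x}}}
\newcommand{\vby}{\vec{\mathbf{y}}}
\newcommand{\cn}{\mathcal{N}}

\title{A Short Proof that Random Convolutional Networks\\ Have Adversarial Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
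\maketitle

\begin{abstract}
We give a short proof of the two theorems of Daniely \cite{D25} on adversarial examples in random convolutional networks. Beyond the classical concentration inequality on $\so(d)$, it uses only symmetry, a second moment computation and Markov's inequality. For ReLU networks it also removes a factor of $\log d$ from the size of the perturbation, and the number of channels no longer has to grow with the length of the input.
\end{abstract}

\section{Introduction}
Szegedy et al.\ \cite{Sz14} discovered that a tiny change to the input of a neural network can alter its prediction. A sequence of papers has since shown that this happens already when the weights are random. For fully connected networks it was proved by Daniely and Shacham \cite{DS20} when the widths decrease. The condition on the widths was relaxed in \cite{BCGT21,BBC21} and removed by Montanari and Wu \cite{MW23}. Daniely \cite{D25} then treated convolutional networks, with either odd or ReLU activations, by combining the rotation invariance of the first layer with concentration of measure on $\so(d)$.

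The hard part of \cite{D25} is to show that a random ReLU network is \emph{balanced}, meaning that each sign occupies a sizable part of the orbit of the input. That step relies on the kernel approximation theorem for deep networks of \cite{DFS16}, the explicit ReLU kernel, a tail bound on the sphere, Sudakov's minoration and Gaussian concentration.

We reprove both theorems of \cite{D25} with none of these five tools, and without estimating the balance. The geometric part of our proof is a single fact: of two sets that are far apart, one has small measure. This settles odd activations at once. For the ReLU, it leaves us to show that the network is negative on at least one of many random rotations of the input. Here we use that the ReLU is a linear function plus an even one. As a result, each layer keeps half of the least eigenvalue of a Gram matrix, up to a sampling error. The outputs therefore contain independent Gaussian noise, and the noise makes one of them negative. Like the original proof, ours gives no algorithm for finding the perturbation.

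\subsection{Related Work}
The closest work is \cite{D25}, which contains the only earlier proof of these theorems that we know of. We take two ideas from it: applying concentration on the $\so(d)$-orbit of the input, and testing a ReLU network on independent points of that orbit. Concentration of measure was used earlier to produce adversarial examples for random inputs \cite{FFF18,MDM19}, and its formulation for two distant sets is standard \cite{L01}.

Bounding a Gram matrix from below by one Hermite component of the activation is a familiar device in the study of overparameterized networks; see Oymak and Soltanolkotabi \cite{OS19} and, for deep networks, Nguyen, Mondelli and Mont\'ufar \cite{NMM21}. We use its simplest case, the linear component. Viewing a layer as Gaussian given the previous ones is likewise standard (e.g.\ \cite{DFS16,N19}).

Recently, Daniely and Mehalel \cite{DM26} showed that one gradient step finds a perturbation of optimal order in random convolutional networks. They assume $C^2$ activations, constant depth and a restriction on consecutive widths, so their result contains neither of the theorems below.

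\section{Setting}

\subsubsection*{Notation}
We identify $\vbx=(\bx_1,\ldots,\bx_n)\in(\reals^d)^n$ with the $d\times n$ matrix having these columns, so that $U\vbx=(U\bx_1,\ldots,U\bx_n)$. The Euclidean and Frobenius norms are written $\|\cdot\|$, and the spectral norm $\|\cdot\|_\spec$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. Scalar functions, including $|\cdot|$, act on vectors coordinatewise. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Throughout, $d\ge3$.

\subsubsection*{Convolutional Networks}
The model is that of \cite{D25}. A \emph{layered network} is a composition of maps $\bx\mapsto\sigma(W\bx)$, each with its own matrix $W$ and \emph{activation} $\sigma:\reals\to\reals$.\footnote{Activations are Borel. The sets defined below by a quantifier over a ball are then co-analytic, hence measurable for the completion of every Borel probability measure.} A \emph{convolutional layer} of width $w$ and stride $s$ maps $(\reals^{a})^n$ to $(\reals^{b})^{(n-w)/s+1}$ using a single $b\times aw$ matrix $W$. Its output at position $t$ is $\sigma(W\by)$, where $\by$ is the concatenation of the inputs at positions $(t-1)s+1,\ldots,(t-1)s+w$. We call these positions the \emph{window} of $t$, and call $a$ and $b$ the numbers of input and output \emph{channels}.

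\subsubsection*{Random Convolutional Networks}
A convolutional layer with a random matrix $W$ is \emph{regular} if $WQ$ has the law of $W$ for every orthogonal $Q$. It is \emph{Xavier} if the entries of $W$ are independent $\cn(0,\frac1{aw})$ variables. Xavier layers are regular.

\section{Main Results}
Given an input $\vbx_0\neq0$ and $\tau>0$, set
\[
r=\frac{\tau\,\|\vbx_0\|_\spec}{\sqrt{d-2}} .
\]
Call $f:(\reals^d)^n\to\reals$ \emph{vulnerable} if either $f(\vbx_0)=0$, or some $\vbx$ with $\|\vbx-\vbx_0\|\le r$ satisfies $f(\vbx)f(\vbx_0)<0$. The radius is the one in \cite{D25}, and the last inequality implies $\sign(f(\vbx))\ne\sign(f(\vbx_0))$.

We begin with odd activations. The following is Theorem 3.1 of \cite{D25}.

\begin{theorem}\label{thm:odd}
Suppose that $d$ is even and that $f:(\reals^d)^n\to\reals$ is a random layered network with odd activations. Suppose also that its first layer is convolutional, regular, and independent of the other layers. Then for every $\vbx_0$ and $\tau$,
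\[
\Pr(f\text{ is vulnerable})\ge1-2e^{-\tau^2/32}.
\]
\end{theorem}

The next theorem concerns the ReLU. Its last sentence is Theorem 3.2 of \cite{D25}.

\begin{theorem}\label{thm:relu}
Suppose that $f:(\reals^d)^n\to\reals$ consists of $l$ independent Xavier convolutional layers, the last with the identity activation and the others with the ReLU. Suppose that every layer has at least $k\ge2$ input channels (so $d\ge k$). Then for every $\vbx_0\in(R\cdot\sphere^{d-1})^n$ and $\tau$,
\begin{equation}\label{eq:relu}
\Pr(f\text{ is not vulnerable})\lesssim 2^l\left(\frac1{\tau^2}+\frac1{\log k}\right).
\end{equation}
In particular, if $l$ is fixed and $k=\omega(\log(nd))$, then $f$ is vulnerable with probability at least $(1-o_d(1))\big(1-2e^{-\Omega(\tau^2/\log^2d)}\big)$, where the $o_d(1)$ term and the constant in $\Omega$ depend on $l$ alone.
\end{theorem}

The bound \eqref{eq:relu} does not involve $n$ or $d$. At fixed depth, large enough constants $\tau$ and $k$ give success probability $0.99$, whereas the bound of \cite{D25} needs $\tau$ of order $\log d$ and $k=\omega(\log(nd))$.

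\section{An isoperimetric inequality for $\so(d)$-orbits}
The only non-elementary result we quote is the following textbook inequality, which is also the starting point of \cite{D25}.

\begin{theorem}[Gromov and Milman \cite{GM83}; for the constant see {\cite[Section 5.3]{M19}}]\label{thm:conc}
Let $U$ be Haar distributed on $\so(d)$, and let $h:\so(d)\to\reals$ be $L$-Lipschitz in the Frobenius norm. Then $\Pr(h(U)\ge\E h+\epsilon)\le e^{-(d-2)\epsilon^2/(8L^2)}$ for every $\epsilon>0$.
\end{theorem}

Let $\nu$ be the law of $U\vbx_0$ for Haar distributed $U\in\so(d)$, and put $\delta=e^{-\tau^2/32}$.

\begin{lemma}\label{lem:far}
If $A,B\subseteq(\reals^d)^n$ are at distance at least $r$, then $\nu(A)\le\delta$ or $\nu(B)\le\delta$.
\end{lemma}
\begin{proof}
Assume $A\neq\emptyset$ and let $h(U)=\dist(U\vbx_0,A)$. This function is $\|\vbx_0\|_\spec$-Lipschitz, because $\|(U-V)\vbx_0\|\le\|U-V\|\,\|\vbx_0\|_\spec$. It vanishes when $U\vbx_0\in A$ and is at least $r$ when $U\vbx_0\in B$. If $\E h\ge r/2$ then $\nu(A)\le\Pr(h\le\E h-r/2)$, and otherwise $\nu(B)\le\Pr(h\ge\E h+r/2)$. By Theorem \ref{thm:conc}, applied to $-h$ and to $h$, both probabilities are at most $\delta$.
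\end{proof}

\section{Proof of the Main Results}
Let
\[
A_f=\{\vbx:\ f(\vbx)>0,\text{ and }f(\vby)\ge0\text{ whenever }\|\vby-\vbx\|\le r\}.
\]
The sets $A_f$ and $\{f<0\}$ are at distance at least $r$, and $f$ fails to be vulnerable exactly when $\vbx_0\in A_f\cup A_{-f}$.

For fixed $U\in\so(d)$, the network $f\circ U$ is obtained from $f$ by replacing the first matrix $W$ with $W\diag(U,\ldots,U)$. In both theorems it therefore has the law of $f$. Since $U$ is an isometry, $\vbx_0\in A_{\pm f\circ U}$ if and only if $U\vbx_0\in A_{\pm f}$. Hence $\Pr(\vbx_0\in A_{\pm f})=\Pr(U\vbx_0\in A_{\pm f})$, and averaging over $U$ gives
\begin{equation}\label{eq:fail}
\Pr(f\text{ is not vulnerable})=\E\,\nu(A_f)+\E\,\nu(A_{-f}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:odd}]
The function $f$ is odd, so $A_{-f}=-A_f$. As $d$ is even, $-I\in\so(d)$, and so $\nu(A_{-f})=\nu(A_f)$. Since $A_{-f}\subseteq\{f<0\}$, Lemma \ref{lem:far} shows that this common value is at most $\delta$. Now apply \eqref{eq:fail}.
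\end{proof}

For the ReLU, the following lemma takes the place of oddness. It is proved in Section \ref{sec:signs}.

\begin{lemma}\label{lem:signs}
Let $f$ and $\vbx_0$ be as in Theorem \ref{thm:relu}, and let $m\ge2$. Draw $\vbx^1,\ldots,\vbx^m$ from $\nu$, independently of each other and of $f$. Let $N$ be the event that $f(\vbx^i)\ge0$ for all $i$. Then
\[
\Pr(N)\lesssim2^l\left(\frac m{\sqrt k}+\frac1{\log m}\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Condition on $f$. By Lemma \ref{lem:far}, either $\nu(A_f)\le\delta$ or $\nu(f<0)\le\delta$. In the second case $\Pr(N\mid f)\ge1-m\delta$. Thus in both cases
\[
\nu(A_f)\le m\delta+\Pr(N\mid f).
\]
Negating the last layer shows that $-f$ has the law of $f$. So by \eqref{eq:fail} and Lemma \ref{lem:signs},
\[
\Pr(f\text{ is not vulnerable})\le2m\delta+2\Pr(N)\lesssim me^{-\tau^2/32}+2^l\left(\frac m{\sqrt k}+\frac1{\log m}\right).
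\]
Taking $m=\lceil\min(e^{\tau^2/64},k^{1/4})\rceil$ gives \eqref{eq:relu}.

For the last sentence of the theorem, let $d$ be large, so that $k\ge\log d$. If $\tau\ge\log d$, then \eqref{eq:relu} bounds the failure probability by $\gamma=C2^l/\log\log d=o_d(1)$, with $C$ universal. If $\tau<\log d$, then $1-2e^{-\tau^2/(2\log^2d)}$ is negative. For every $\tau$, the success probability is therefore at least $(1-\gamma)(1-2e^{-\tau^2/(2\log^2d)})$.
\end{proof}

\paragraph{Remark.}
We have bypassed the intermediate statement \cite[Theorem 5.2]{D25}. For completeness, here it is with its original proof in condensed form. Let $\so(d)$ act transitively by isometries on a metric space, let $U\mapsto U\bx_0$ be $L$-Lipschitz, and let $\nu$ be the law of $U\bx_0$. Let $f$ be a random function with an invariant law such that, with probability at least $q$, both $\nu(f\le0)$ and $\nu(f\ge0)$ are at least $p$. For any such realization, $\min(\epsilon,\dist(U\bx_0,\{f\le0\}))$ is $L$-Lipschitz in $U$ and has mean at most $(1-p)\epsilon$. By Theorem \ref{thm:conc} it equals $\epsilon$ with probability at most $\beta=e^{-(d-2)\epsilon^2p^2/(8L^2)}$, and likewise for $\{f\ge0\}$. By invariance, both sets come within $\epsilon$ of $\bx_0$ with probability at least $q(1-2\beta)$. In that case either $f(\bx_0)=0$, or $\sign f$ takes another value within distance $\epsilon$ (with $\sign(0)=0$).

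\section{Signs of random ReLU networks}\label{sec:signs}
It remains to prove Lemma \ref{lem:signs}. Scaling the input or the activations by positive constants does not change the sign of $f$. We may therefore take $R=\sqrt d$ and replace the ReLU by
\[
\sigma(x)=\sqrt2\max(x,0)=\frac{x+|x|}{\sqrt2}.
\]

Let $d_v$ be the number of output channels of layer $v$, where layer $0$ is the input and $d_0=d$. For $0\le v<l$, let $Z_{v,t}$ be the $d_v\times m$ matrix whose $i$th column is the output of layer $v$ at position $t$ on the input $\vbx^i$. Define the $m\times m$ matrices
\[
K_{v,t}=\frac1{d_v}Z_{v,t}^\top Z_{v,t},
\qquad
\Sigma_{v+1,t}=\text{the average of $K_{v,u}$ over the window of position $t$ of layer $v+1$}.
\]
Condition on the points $\vbx^i$ and on the layers before $v$. The rows of the $v$th weight matrix are independent Gaussian vectors, so the Xavier scaling gives:
\begin{itemize}
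\item[(a)] For $1\le v<l$, the rows of $Z_{v,t}$ are independent copies of $\sigma(\bg)$, where $\bg\sim\cn(0,\Sigma_{v,t})$.
\item[(b)] For $v=l$, the vector $(f(\vbx^1),\ldots,f(\vbx^m))$ has law $\cn(0,\Sigma_{l,1})$.
\end{itemize}

Put $\eta=5m/\sqrt k$. Call a random positive semidefinite $m\times m$ matrix $K$ \emph{$\alpha$-good} if $\E K_{ii}=1$ for all $i$, and $K\succeq(\alpha-\xi)I$ for some random variable $\xi\ge0$ with $\E\xi\le\eta$. An average of $\alpha$-good matrices is $\alpha$-good, however they depend on each other. This is why weight sharing causes no difficulty, and why no union bound over positions is needed.

\begin{lemma}\label{lem:gram}
For every $0\le v<l$ and every position $t$, the matrix $K_{v,t}$ is $2^{-v}$-good.
\end{lemma}

We first deduce Lemma \ref{lem:signs} from this statement, and then prove it.

\subsection{Proof of Lemma \ref{lem:signs}}
By Lemma \ref{lem:gram}, $\Sigma=\Sigma_{l,1}$ is $2^{1-l}$-good. By Markov's inequality for $\xi$, the event $G=\{\Sigma\succeq2^{-l}I\}$ fails with probability at most $2^l\eta$.

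Given $\Sigma$, draw $\by\sim\cn(0,\Sigma-2^{-l}I)$ if $G$ holds, and set $\by=0$ otherwise. Then $\E y_i^2\le\E\Sigma_{ii}=1$ for each $i$. Let $\bz\sim\cn(0,I_m)$ be independent of everything else. By (b), on $G$ the vector of outputs has the same conditional law as $\by+2^{-l/2}\bz$.

Let $j$ be the index of the smallest coordinate of $\bz$. It is independent of $\by$, so $\E y_j^2\le1$. If $y_j+2^{-l/2}z_j\ge0$, then either $y_j^2\ge2^{-l}\log m$ or $z_j\ge-\sqrt{\log m}$. Using Markov's inequality for $y_j^2$, we get
\[
\Pr(N)\le2^l\eta+\frac{2^l}{\log m}+\Pr\left(z_1\ge-\sqrt{\log m}\right)^m .
\]
Finally, $\Pr(z_1<-\theta)\ge(2\pi)^{-1/2}e^{-(\theta+1)^2/2}\ge ce^{-2\theta^2/3}$ for all $\theta\ge0$ and a universal $c>0$. So the last term is at most $e^{-cm^{1/3}}\lesssim1/\log m$. \qed

\subsection{Proof of Lemma \ref{lem:gram}}
We use induction on $v$. The matrix $K_{0,t}$ is the Gram matrix of $m$ independent uniform unit vectors in $\reals^d$. Its diagonal entries are $1$ and the others have second moment $1/d$. So we can take $\xi=\|K_{0,t}-I\|$, whose mean is at most $m/\sqrt d\le\eta$.

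Let $v\ge1$, and write $K=K_{v,t}$ and $\Sigma=\Sigma_{v,t}$. By induction and averaging, $\Sigma$ is $2^{1-v}$-good, with some variable $\xi$. Let $\E'$ denote expectation given the points and the layers before $v$, and let $\bg\sim\cn(0,\Sigma)$. The symmetry $\bg\mapsto-\bg$ shows that $\E'\bg|\bg|^\top=0$. Hence, by (a),
\[
M:=\E'K=\E'\sigma(\bg)\sigma(\bg)^\top=\tfrac12\Sigma+\tfrac12\E'|\bg||\bg|^\top\succeq\tfrac12\Sigma .
\]
The same formula gives $M_{ii}=\Sigma_{ii}$, so $\E K_{ii}=1$.

Conditionally, $K$ is an average of $d_v\ge k$ independent copies of $\sigma(\bg)\sigma(\bg)^\top$. Since $\E'\sigma(g_i)^4=6\Sigma_{ii}^2$, the Cauchy--Schwarz inequality gives
\[
\E'\|K-M\|^2\le\frac1k\sum_{i,j}\E'\sigma(g_i)^2\sigma(g_j)^2\le\frac6k(\tr\Sigma)^2 .
\]
Taking square roots and then expectations, $\E\|K-M\|\le\sqrt{6/k}\;\E\tr\Sigma=m\sqrt{6/k}\le\eta/2$. Therefore
\[
K\succeq\tfrac12\Sigma-\|K-M\|\,I\succeq(2^{-v}-\xi')I,
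\qquad\text{where }\xi'=\tfrac12\xi+\|K-M\|\text{ has }\E\xi'\le\eta .
\]
Thus $K$ is $2^{-v}$-good. \qed

\end{document}
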